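# Fat Tails Help: Active Learning of General Halfspaces under S-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fat tails are usually treated as an obstacle to learning under $s$-concave distributions. We show that they can reduce the number of labels exponentially. We study active learning of general halfspaces, whose boundaries need not pass through the mean, from a polynomial-size unlabeled pool. Under a high-dimensional Gaussian, this task is known to require $\widetilde\Omega(n/\epsilon)$ labels. Now fix $\alpha\ge\nu>2$ and let $s=-1/(n+\nu)$. Consider the isotropic $s$-concave distributions on $\mathbb R^n$ whose tail is $\Omega(t^{-\alpha})$ in at least one direction and which satisfy a weak form of symmetry. We prove that the minimax label complexity of this class in the realizable case is
$$\Theta\left(n\log\frac1\epsilon+\epsilon^{-\frac{k-1}{k+1}}\right),\qquad k=\lfloor\alpha-\nu\rfloor .$$
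A polynomial-time algorithm attains this rate. In particular, logarithmically many labels suffice for the class exactly when $\alpha<\nu+2$. The proof rests on a rigidity property of $s$-concave densities: a fat tail in one direction forces fat tails in all but $k$ directions. We also characterize the possible directional tail indices of an $s$-concave distribution.

## 1 Introduction

An active learner sees a pool of unlabeled examples and pays only for the labels it requests. For halfspaces through the mean of a log-concave distribution, the number of labels needed for error $\epsilon$ is essentially logarithmic in $1/\epsilon$ [2, 4]. Balcan and Zhang [5] extended this guarantee to $s$-concave distributions with $s\ge-1/(2n+3)$. These may have polynomial tails, and much of their analysis goes into showing that the tails do little harm.

General halfspaces are harder because one class may be rare. Under a high-dimensional Gaussian, Diakonikolas, Kane and Ma [11] proved that a learner with $m$ unlabeled examples needs $\widetilde\Omega(n/(\epsilon\log m))$ labels. A polynomial pool then gives almost no advantage over passive learning.

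**Can fat tails make learning easier?** A fat-tailed pool contains points very far from the mean, and these are natural places to look for a rare class. For an arbitrary distribution this is of little use, since the far points may all lie in directions that the target ignores. We show that $s$-concavity limits the number of directions that the far points can miss. This number is an integer determined by the concavity parameter and the tail exponent, and it determines the minimax label complexity.

### 1.1 Our Contributions

Throughout, $s=-1/(n+\nu)$ with $\nu>2$ fixed. The basic example is the multivariate $t$-distribution with $\nu$ degrees of freedom. We call a distribution *$\alpha$-fat* if its tail is $\Omega(t^{-\alpha})$ in some direction. We call it *two-sided* if the tail probabilities in opposite directions are polynomially related, as they are for any symmetric distribution.

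**Structural Results.** A *cap* is a halfspace used as a region to sample from.

**Theorem 1 (Informal).** *Let $\mathcal D$ be isotropic, $s$-concave and $\alpha$-fat, and let $k=\lfloor\alpha-\nu\rfloor$.*

1. *(Spreading) Every subspace of dimension $k+1$ contains a direction with a polynomial tail. (Theorems 5 and 6)*
2. *(Joint Tails) Directions that are fat on both sides take large values at the same time. (Lemma 7)*
3. *(Two Caps) If $\mathcal D$ is two-sided, there are two caps of mass $\mathrm{poly}(\epsilon)$ and a $k$-dimensional subspace $E$ with the following property. Every halfspace of mass at least $\epsilon$ covers a fifth of one of the caps, unless its normal is very close to $E$. (Theorem 8)*

**Active Learning of General Halfspaces.** Under these assumptions we learn every halfspace with $O(n\log(1/\epsilon)+\epsilon^{-(k-1)/(k+1)})$ labels (Theorem 11). The pool size and running time are polynomial, and the output is a halfspace. If the tails are polynomial in every direction, with any fixed exponent, then $O(n\log(1/\epsilon))$ labels suffice. To our knowledge, logarithmic label complexity with a polynomial pool is new even for the $t$-distribution.

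**Lower Bounds.** Both terms are necessary, even with an unlimited pool (Theorem 12). As $\alpha-\nu$ reaches $2,3,4,\dots$, the dependence on $\epsilon$ therefore jumps from $\log(1/\epsilon)$ to $\epsilon^{-1/3},\epsilon^{-1/2},\epsilon^{-3/5},\dots$. Without two-sidedness, the problem can be as hard as in the Gaussian case (Theorem 14).

**Table 1.** Realizable active learning of halfspaces with label queries.

| | Halfspaces | Distribution | Pool | Labels |
|---|---|---|---|---|
| [5] | through the mean | $s\ge-\frac1{2n+3}$ | polynomial | $\widetilde O_{n,s}(\log\frac1\epsilon)$ |
| [11] | general | Gaussian | polynomial | $\widetilde\Omega(n/\epsilon)$ |
| [17] | general | density with full support | no uniform bound | $O(n\log^3n\log\frac n\epsilon)$ |
| Ours | general | $t$-distribution | polynomial | $\Theta(n\log\frac1\epsilon)$ |
| Ours | general | $s$-concave, $\alpha$-fat, two-sided | polynomial | $\Theta(n\log\frac1\epsilon+\epsilon^{-\frac{k-1}{k+1}})$ |

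### 1.2 Our Techniques

**Counting Volume in the Tail:** Far from the mean, an $s$-concave density is very small. A fat tail must therefore occupy a large volume, and so it cannot be confined to a thin tube. Applied to marginals of constant dimension, this gives Theorem 5 with constants independent of $n$.

**Searching by Centroids:** A halfspace that contains the centroid of a cap covers a quarter of its mass. We take one distant cap and find a second one, with an opposite centroid, by minimizing a hinge loss on unlabeled data. If the rare class covers little of both, the problem is essentially $k$-dimensional. It then suffices to label the vertices of a random polytope in $\mathbb R^k$.

**Reduction to a Balanced Problem:** Given a convex set in which the rare class is common, we enlarge it until both classes are common. The conditional distribution is still $s$-concave, so margin-based learning applies to it. Accuracy on this set transfers to the whole space at a polynomial loss, which costs only a constant factor in labels.

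## 2 Related Work

**Active Learning of General Halfspaces:** Dasgupta [10] used disjoint caps to show that rare classes obstruct exponential savings. Balcan, Hanneke and Vaughan [3] obtained logarithmic rates with constants that depend on the target. Hopkins, Kane and Lovett [14] proved a polynomial lower bound for the uniform distribution on a ball and avoided it with comparison queries. Theorem 12(b) embeds that ball in a fat-tailed distribution. The authors of [11] remark that a learner with noiseless membership queries can find the rare class by querying distant points. We determine when a polynomial pool is guaranteed to supply such points.

**Learning under S-Concave Distributions:** The closest recent work is by Sharma [17]. He shows that pools can simulate membership queries under full support, with a pool size that depends on the distribution and can be exponential in $n$. For halfspaces through the origin, he also determines the values of $s$ that allow polylogarithmic label complexity with a fixed unlabeled budget. His rate $\epsilon^{-(n-2)/n}$ for $-1/n<s\le-1/(n+1)$ also comes from caps of a ball. There, very heavy tails are the source of hardness. Our last stage is the margin-based method of [2, 4, 5], adapted to affine targets.

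**Convex Geometry:** We use the theory of convex measures [8, 9, 12] and the classical volume bound for random polytopes [6, 13]. Lemmas 2 and 3 are variants of estimates in [4, 5], and we prove them in the range we need. Representing a point as the centroid of a cap is an idea from the theory of zonoid depth [15].

## 3 Preliminary

**Notations:** We assume $n\ge2$ and $\epsilon\le1/2$. We write $X\sim\mathcal D$, and $\mathcal D_S$ is $\mathcal D$ conditioned on $S$. For a unit vector $v$, let $T_v(t)=\Pr[v\cdot X>t]$. For affine functions $\ell,\ell'$, let
$$\|\ell\|_{\mathcal D}=(\mathbb E\,\ell(X)^2)^{1/2},\qquad \mathrm{dis}_{\mathcal D}(\ell,\ell')=\Pr[\ell(X)\ell'(X)<0].$$
We call $\ell$ *balanced* if each sign has probability at least $1/100$. *Isotropic* means mean zero and identity covariance.

The constants $c,C>0$, the constants in asymptotic notation, and the degrees of polynomials may depend on the parameters $\nu,\alpha,k,a,B$ below. They do not depend on $n$ or $\epsilon$. "With high probability" means that the failure probability can be made smaller than any given constant by adjusting these constants.

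**Learning Model:** The learner knows the parameters but not $\mathcal D$. It draws unlabeled examples and may request the label $\mathrm{sign}(\ell^*(x))$ of any of them, where $\ell^*$ is an unknown affine function. It must reach error at most $\epsilon$ with probability at least $3/4$. As usual, we count arithmetic operations and treat linear programming and eigendecomposition as polynomial time.

### 3.1 S-Concavity and Fat Tails

**Definition 1.** For $\nu>2$, the class $\mathcal S_n(\nu)$ consists of the distributions on $\mathbb R^n$ with density $V^{-(n+\nu)}$, where $V:\mathbb R^n\to(0,\infty]$ is convex. These are the $s$-concave distributions for $s=-1/(n+\nu)$.

**Definition 2.** Let $\mathcal D$ be isotropic, $0<a\le1$, $B\ge1$ and $0\le k<n$.

- $\mathcal D$ is *$\alpha$-fat* if for every $t\ge1$ some unit vector $v$ has $T_v(t)\ge at^{-\alpha}$.
- $\mathcal D$ has *at most $k$ light directions*, with exponent $\alpha$, if for every $t\ge1$ every subspace of dimension $k+1$ contains such a vector.
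- $\mathcal D$ is *two-sided* if $T_{-v}(t)\ge aT_v(t)^B$ for all unit $v$ and all $t\ge0$.

If $T_v(t)\ge at^{-\alpha}$ for all unit $v$ and $t\ge1$, then $\mathcal D$ has no light directions. It is also two-sided, with $B=\alpha/2$, by Chebyshev's inequality.

We use four known facts.

**(F1)** The class $\mathcal S_n(\nu)$ is closed under invertible affine maps and under conditioning on convex sets of positive mass. Its $d$-dimensional marginals lie in $\mathcal S_d(\nu)$, and its members have finite moments of all orders below $\nu$ [9]. The superlevel sets of its densities are convex.

**(F2)** Under $\mathcal D\in\mathcal S_n(\nu)$, every halfspace containing the mean has mass at least $(1-1/\nu)^\nu\ge1/4$ ([8]; see also [12, Section 3]).

**(F3)** For a convex body in $\mathbb R^k$, the expected fraction of its volume missed by the convex hull of $m$ independent uniform points is at most $C_k(m+1)^{-2/(k+1)}$ [6, 13].

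**(F4)** Consider the Boolean combinations of a bounded number of halfspaces in $\mathbb R^n$. For constant $c$, a sample of size $O(n+\log(1/\delta))$ hits every such set of mass at least $c$, with probability $1-\delta$. With high probability, a sample of size $\mathrm{poly}(n/\eta)$ estimates the masses of all such sets to within $\eta$ [1, 7].

For isotropic $\mathcal D\in\mathcal S_n(\nu)$, the last statement also holds for $\mathbb E[X1_A]$ and $\mathbb E[XX^\top1_A]$, uniformly over these sets $A$. To see this, truncate the coordinates at a polynomial level and apply the pseudo-dimension bound [1] to each entry. The truncation error is controlled by Markov's inequality and the moments of order $(2+\nu)/2$, which are bounded by Lemma 2.

## 4 Structural Results: The Geometry of Fat Tails

Proofs not given in the text are in the appendices.

### 4.1 Density and Disagreement

**Lemma 2 (Density).** *Let $g$ be an isotropic density in $\mathcal S_d(\nu)$. Then $g(z)\le C(1+\|z\|)^{-d-\nu}$ for all $z$, and $g(z)\ge c$ for $\|z\|\le c$. The constants depend only on $d$ and $\nu$.*

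Integrating the upper bound gives, for $Z\sim g$,
$$\Pr[\|Z\|>R]\le CR^{-\nu},\qquad \Pr[g(Z)\le\lambda]\le C\lambda^{\nu/(d+\nu)}.\tag{1}$$

**Lemma 3 (Affine Functions).** *Let $\mathcal D\in\mathcal S_n(\nu)$ and $\|\ell\|_{\mathcal D}=\|\ell'\|_{\mathcal D}=1$.*

*(a) $\Pr[|\ell(X)|\le t]\le Ct$ for all $t>0$.*

*(b) If $\ell$ is balanced, then $c\|\ell-\ell'\|_{\mathcal D}\le\mathrm{dis}_{\mathcal D}(\ell,\ell')\le C\|\ell-\ell'\|_{\mathcal D}$.*

*(c) If $\ell$ is balanced, $\|\ell-\ell'\|_{\mathcal D}\le\theta$ and $K\ge1$, then $\Pr[\ell\ell'<0,\ |\ell|\ge K\theta]\le CK^{-\nu}\theta$.*

The next lemma lets us learn on a small convex set and use the result everywhere.

**Lemma 4 (Local to Global).** *Let $\mathcal D\in\mathcal S_n(\nu)$, let $S$ be convex with mass $\beta>0$, and let $\ell^*$ be balanced under $\mathcal D_S$. Then every nonzero affine $\ell$ satisfies*
$$\mathrm{dis}_{\mathcal D}(\ell,\ell^*)\le C\beta^{-1}\,\mathrm{dis}_{\mathcal D_S}(\ell,\ell^*)^{2/3}.$$

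### 4.2 Fat Tails Spread

By (1), an $\alpha$-fat member of $\mathcal S_n(\nu)$ has $\alpha\ge\nu$. The slack in this inequality bounds the number of light directions.

**Theorem 5 (Spreading).** *Let $\mathcal D\in\mathcal S_n(\nu)$ be isotropic and $\alpha$-fat, and let $k$ be an integer with $\alpha-\nu<k+1\le n$. Then $\mathcal D$ has at most $k$ light directions, with $a$ replaced by a smaller constant and with exponent*
$$\alpha'=\frac{\alpha(k+1)}{k+1+\nu-\alpha}.$$

The asymptotic form of this constraint can be described completely. The set $F_p=\{v:\mathbb E|v\cdot X|^p<\infty\}$ is a subspace. Define the *tail indices* $\alpha_1\le\dots\le\alpha_n\le\infty$ by $\alpha_i=\sup\{p:\dim F_p\ge n-i+1\}$.

**Theorem 6 (Tail Indices).** *A sequence $0<\alpha_1\le\dots\le\alpha_n\le\infty$ with $\alpha_1<\infty$ is the sequence of tail indices of a member of $\mathcal S_n(\nu)$ if and only if*
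$$\sum_{i=1}^n\left(1-\frac{\alpha_1}{\alpha_i}\right)\le\alpha_1-\nu .$$

Convexity also forces different directions to be large together.

**Lemma 7 (Joint Tails).** *Let $\mathcal D\in\mathcal S_n(\nu)$ be isotropic, let $u,v$ be unit vectors, and let $t>0$. Suppose that $T_v(t),T_{-v}(t)\ge q>0$. Then for all $R\ge Cq^{-1/\nu}$,*
$$\Pr[u\cdot X>R,\ |v\cdot X|>t/2]\ge\tfrac14T_u(4R).$$

*Proof.* Let $g$ be the marginal density on a plane containing $u$ and $v$. By Lemma 2, $g\le\lambda:=CR^{-2-\nu}$ on $A=\{x:u\cdot x>4R\}$. By (1), the points $z$ with $\|z\|>R$ or $g(z)\le\lambda$ have mass less than $q$. So there are points $z_+,z_-$ with
$$\pm v\cdot z_\pm>t,\qquad\|z_\pm\|\le R,\qquad g(z_\pm)>\lambda.$$
Map $x\in A$ to $(x+z_+)/2$ if $v\cdot x\ge0$, and to $(x+z_-)/2$ otherwise. This map is injective and multiplies areas by $1/4$. It does not decrease $g$, because superlevel sets are convex. Its image lies in $\{u\cdot x>R,\ |v\cdot x|>t/2\}$. ∎

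### 4.3 Locating a Rare Halfspace

The following theorem is our main tool. Its construction uses no labels.

**Theorem 8 (Two Caps).** *Let $\mathcal D\in\mathcal S_n(\nu)$ be isotropic and two-sided, with at most $k$ light directions. For every $t\ge2$ there are caps $H,H'$ of mass at least $t^{-C}$ and a $k$-dimensional subspace $E$ such that, for every unit $w$ and $b>0$, at least one of the following holds:*

*(i) the set $\{x:w\cdot x\ge b\}$ has probability at least $1/5$ under $\mathcal D_H$ or under $\mathcal D_{H'}$;*

*(ii) $\mathrm{dist}(w,E)\le C(1+b)/t$.*

*With high probability, $H$, $H'$ and $E$ can be computed from unlabeled examples in time $\mathrm{poly}(n,t)$.*

In case (ii) we search inside $E$. The next lemma bounds the cost of that search.

**Lemma 9 (Vertices).** *For $k\ge1$, the convex hull of $N$ independent points from a member of $\mathcal S_k(\nu)$ has at most $CN^{(k-1)/(k+1)}$ vertices in expectation.*

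## 5 Applications: Active Learning of General Halfspaces

### 5.1 Balanced Targets

When both classes are common, we need neither fat tails nor isotropy.

**Theorem 10.** *Let $\mathcal D\in\mathcal S_n(\nu)$ and $0<\eta\le1/2$, and suppose that each label has probability at least $1/40$. With high probability, a halfspace of error at most $\eta$ can be found using $O(n\log(1/\eta))$ labels and $\mathrm{poly}(n/\eta)$ time and unlabeled examples.*

### 5.2 Arbitrary Targets

Write $p(S)$ for the probability of a positive label under $\mathcal D_S$. To *test* $S$, we label $O(\log(1/\delta))$ examples from $\mathcal D_S$ and accept if at least a $3/20$ fraction are positive. With probability $1-\delta$, acceptance implies $p(S)\ge1/10$ and rejection implies $p(S)<1/5$. Examples from $\mathcal D_S$ are obtained by rejection sampling.

> **Algorithm 1. Active Learning under Fat-Tailed S-Concave Distributions**
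>
> **Input:** $N=\lceil C/\epsilon\rceil$, $\gamma=c\epsilon$, $\beta=c\epsilon^{1+3k/2}$, $t=\epsilon^{-C}$ and $\eta=\epsilon^{C}$, with the constants chosen in this order.
>
> 1. Test $\mathbb R^n$ for each of the two labels. If both tests accept, set $S=\mathbb R^n$ and go to Step 6. Otherwise rename the labels so that the rejected one is positive.
> 2. Compute $H,H',E$ by Theorem 8 and test both caps. If one is accepted, call it $Q$ and go to Step 5.
> 3. If $k\ge1$, draw $N$ examples and label those whose projections to $E$ are vertices of the projected convex hull. Partition $E$ into cubes of diameter $\gamma/4$, and call their preimages in $\mathbb R^n$ *cells*. If a positive example was found, take the cell of one such example. If its estimated mass is at least $\beta/2$, test it, and call it $Q$ if it is accepted.
> 4. If no set $Q$ was found, output the constant negative classifier and stop.
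> 5. Form convex sets $Q=Q_0\subset\dots\subset Q_J=\mathbb R^n$ whose consecutive masses differ by a factor of at most $4$. By binary search, find $j$ with $Q_j$ accepted and $Q_{j+1}$ rejected. Set $S=Q_{j+1}$.
> 6. Run the learner of Theorem 10 on $\mathcal D_S$ with accuracy $\eta$.
>
> **Output:** The resulting halfspace, as a classifier on $\mathbb R^n$.

**Theorem 11 (Main Result).** *Let $\mathcal D\in\mathcal S_n(\nu)$ be isotropic and two-sided, with at most $k$ light directions. For every target halfspace, Algorithm 1 reaches error at most $\epsilon$ with probability at least $3/4$. It uses $\mathrm{poly}(n/\epsilon)$ time and unlabeled examples, and*
$$O\left(n\log\frac1\epsilon+\epsilon^{-\frac{k-1}{k+1}}\right)$$
*labels.*

## 6 Lower Bounds

The following bounds use the counting argument of [16] and the disjoint caps of [10, 14].

**Theorem 12.** *Let $\epsilon$ be smaller than a suitable constant. The following hold even if the learner knows $\mathcal D$ and has an unlimited pool.*

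*(a) Every isotropic $\mathcal D\in\mathcal S_n(\nu)$ requires $\Omega(n\log(1/\epsilon))$ labels.*

*(b) If $2\le k\le\alpha-\nu$ and $k<n$, then some symmetric, isotropic, $\alpha$-fat $\mathcal D\in\mathcal S_n(\nu)$ requires $\Omega(\epsilon^{-(k-1)/(k+1)})$ labels. Its fatness constant $a_0(\alpha)$ depends only on $\alpha$.*

Theorems 5, 11 and 12 together answer the question of the introduction.

**Corollary 13.** *Fix $\alpha\ge\nu>2$, $B\ge1$ and $0<a\le a_0(\alpha)$. Let $k=\lfloor\alpha-\nu\rfloor$, let $n>k$, and let $\epsilon$ be smaller than a suitable constant. The minimax label complexity of general halfspaces over the isotropic, two-sided, $\alpha$-fat members of $\mathcal S_n(\nu)$ is*
$$\Theta\left(n\log\frac1\epsilon+\epsilon^{-\frac{k-1}{k+1}}\right).$$
*It is attained in polynomial time with a polynomial pool.*

Fat tails alone are not enough.

**Theorem 14 (One-Sided Tails).** *There is an isotropic $\mathcal D\in\mathcal S_n(\nu)$ with no light directions (with exponent $\nu$ and $a$ depending only on $\nu$) that has the following property. Any learner for $\mathcal D$ with error $\epsilon$ yields a learner for the standard Gaussian on $\mathbb R^{n-1}$ with error $10\epsilon$ and success probability at least $2/3$. The pool size and the number of labels are unchanged, and halfspace outputs remain halfspaces.*

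The high-dimensional lower bound $\widetilde\Omega(n/(\epsilon\log m))$ of [11] therefore transfers to this distribution. So two-sidedness cannot be removed from Theorem 11.

## 7 Conclusions

For two-sided $s$-concave distributions, one fat tail reduces the search for a rare halfspace to $\lfloor\alpha-\nu\rfloor$ dimensions, and this gives the minimax label complexity up to constants. Our results concern noiseless labels and $\nu>2$, and we have not optimized the degree of the polynomial pool size. The algorithm relies on regions of mass much smaller than $\epsilon$, so it does not tolerate adversarial noise of rate $\Theta(\epsilon)$. The label complexity under such noise remains open.

## A Proof of Lemma 2

Write $g=V^{-(d+\nu)}$ and $m=\inf V$. We first check that $m>0$. Fix a ball $U$ on which $V\le M<\infty$. If $V(x)\le\delta<1$, then $V\le\delta(1+M)$ on $(1-\delta)x+\delta U$. This set has mass at least $\delta^{-\nu}\mathrm{vol}(U)(1+M)^{-d-\nu}$, which is impossible for small $\delta$.

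The convex set $K=\{V\le2m\}$ has nonempty interior and finite volume, so it is bounded. By John's theorem, we can change affine coordinates so that $K$ contains the open unit ball and lies in the ball of radius $d$. We keep the names $g,V,m$ in the new coordinates.

Choose $x_0$ with $V(x_0)\le3m/2$. Points at distance $3d$ from $x_0$ lie outside $K$. By convexity, $V(x)\ge m+m\|x-x_0\|/(6d)$ whenever $\|x-x_0\|\ge3d$. Hence $V(x)\ge cm(1+\|x\|)$ everywhere, while $V\le2m$ on the open unit ball. Since $g$ integrates to one, $c\le m\le C$.

As $\nu>2$, the mean is bounded in these coordinates and the covariance lies between $cI$ and $CI$. Returning to isotropic coordinates proves the upper bound, and with it (1).

By (1), the convex set $\{g>\lambda\}$ has mass greater than $7/8$ for a small constant $\lambda$. If it omits a point $z$, it is disjoint from an open halfspace with $z$ on its boundary. By (F2) and the upper bound for one-dimensional marginals, this halfspace has mass at least $1/4-C\|z\|$. Hence $\|z\|>c$. ∎

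## B Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The statement is affine invariant, so assume $\mathcal D$ is isotropic.

(a) We may assume that $t\le1/4$ and that $\ell$ is nonconstant. Write $\ell(X)=\sigma Z+m$ with $Z$ isotropic and $\sigma^2+m^2=1$. The event confines $Z$ to an interval of length $2t/\sigma$. If $\sigma\ge1/2$, use that $Z$ has bounded density. Otherwise $|Z|\ge1/(2\sigma)$ on this interval, so the density there is at most $C\sigma^{1+\nu}$.

For (b) and (c), pass to the marginal $g$ on a plane containing both normals. Write $\ell=\sigma(u\cdot z-b)$ with $\|u\|=1$. Balance and Chebyshev's inequality give $|b|\le10$, so $c\le\sigma\le1$.

*Upper bounds.* At a point of disagreement, $|\ell(z)|\le|\ell(z)-\ell'(z)|\le\theta(1+\|z\|)$. The disagreement set within the shell $R\le1+\|z\|<2R$ therefore has area at most $C\theta R^2$ and mass at most $C\theta R^{-\nu}$. Summing over $R=1,2,4,\dots$ gives the upper bound in (b). If also $|\ell(z)|\ge K\theta$, then $1+\|z\|\ge K$. Summing over $R=K,2K,4K,\dots$ gives (c).

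*Lower bound.* Negating both functions if necessary, assume $b\ge0$. For a small constant $c_1$, the set $\{u\cdot z\ge b+c_1\}$ has mass at least $1/200$. By (1), it contains a point $z_1$ with $\|z_1\|\le C$ and $g(z_1)\ge c$.

Let $z_0=\lambda z_1$ with $\lambda=b/(u\cdot z_1)$. Then $\ell(z_0)=0$ and $1-\lambda\ge c$. By Lemma 2 and convexity of superlevel sets, $g\ge c$ on a disc of constant radius $\rho$ around $z_0$.

If $\ell'$ is constant, the disagreement is at least $1/100$ and we are done. Otherwise $\ell'$ is a positive multiple of $v\cdot(z-z_0)+h$ with $\|v\|=1$. Within the disc, the disagreement set contains a sector whose angle is the angle between $u$ and $v$. Its area is also at least the difference between the areas of the two positive regions, which is at least $\rho\min\{|h|,\rho\}$. Thus
$$\mathrm{dis}_{\mathcal D}(\ell,\ell')\ge c\min\{1,\|u-v\|+|h|\}.$$
The functions $u\cdot(z-z_0)$ and $v\cdot(z-z_0)+h$ have norm at least one and are at distance at most $C(\|u-v\|+|h|)$. Normalizing them at most doubles this distance. Since also $\|\ell-\ell'\|_{\mathcal D}\le2$, the claim follows. ∎

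*Proof of Lemma 4.* Let $h$ be affine. By Lemma 3(a), $|h|\ge c\beta\|h\|_{\mathcal D}$ on at least half of the mass of $S$. Hence
$$\sqrt\beta\,\|h\|_{\mathcal D_S}\le\|h\|_{\mathcal D}\le C\beta^{-1}\|h\|_{\mathcal D_S}.$$
Normalize $\ell$ and $\ell^*$ under $\mathcal D_S$. Lemma 3(b) then gives
$$\xi:=\frac{\|\ell-\ell^*\|_{\mathcal D}}{\|\ell^*\|_{\mathcal D}}\le C\beta^{-3/2}\,\mathrm{dis}_{\mathcal D_S}(\ell,\ell^*).$$
For any $r>0$, disagreement implies $|\ell^*|\le r\|\ell^*\|_{\mathcal D}$ or $|\ell-\ell^*|>r\|\ell^*\|_{\mathcal D}$. These events have total probability at most $Cr+\xi^2/r^2$. Take $r=\xi^{2/3}$. ∎

## C Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Let $d=k+1$ and $t\ge1$, and let $v_1,\dots,v_d$ be an orthonormal basis of a subspace $F$. We claim that for every unit $u$ and $R\ge2\sqrt d\,t$,
$$\Pr\Big[u\cdot X>R,\ \max_i|v_i\cdot X|\le t\Big]\le Ct^dR^{-d-\nu}.\tag{2}$$
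If $u\in F$, the event is empty. Otherwise consider the marginal on the span of $F$ and $u$. On the event, the coordinate orthogonal to $F$ has absolute value at least $R/2$. Lemma 2 in dimension $d+1$ bounds the probability by $C(2t)^d\int_{R/2}^\infty r^{-d-1-\nu}dr$, which proves (2).

Take $R=C_1t^{d/(d+\nu-\alpha)}$. Since $\alpha\ge\nu$, for large $C_1$ we have $R\ge2\sqrt d\,t$, and the right side of (2) is at most $aR^{-\alpha}/2$. Choose $u$ with $T_u(R)\ge aR^{-\alpha}$. Then $\Pr[\max_i|v_i\cdot X|>t]\ge aR^{-\alpha}/2$. So some $v\in\{\pm v_1,\dots,\pm v_d\}$ has $T_v(t)\ge aR^{-\alpha}/(4d)=ct^{-\alpha'}$. ∎

*Proof of Theorem 6.* The condition is equivalent to $\alpha_1(1+\sum_i1/\alpha_i)\ge n+\nu$. In this proof, constants may depend on the distribution.

*Necessity.* Fix $0<p_i<\alpha_i$. Choose orthonormal vectors $v_n,v_{n-1},\dots,v_1$, in this order, with $v_i\in F_{p_i}$. Define $\beta$ by $\beta(1+\sum_i1/p_i)=n+\nu$, and consider the box
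$$\{x:|v_i\cdot x|\le R^{\beta/p_i}\text{ for all }i\}.$$
By Markov's inequality, its complement has mass $O(R^{-\beta})$. Its volume is $O(R^{n+\nu-\beta})$. By Lemma 2, the part of the box where $\|x\|>R$ therefore also has mass $O(R^{-\beta})$. Thus $\Pr[\|X\|>R]=O(R^{-\beta})$, and $\alpha_1\ge\beta$. Now let $p_i\to\alpha_i$.

*Sufficiency.* Define $\beta$ by $\beta(1+\sum_i1/\alpha_i)=n+\nu$, so that $\beta\le\alpha_1$. The function
$$V(x)=\max\{1,|x_1|^{\alpha_1/\beta},\dots,|x_n|^{\alpha_n/\beta}\}$$
is convex, where an infinite exponent stands for the constraint $|x_i|\le1$. For $r\ge1$, the set $\{V\le r\}$ is a box of volume $2^nr^{n+\nu-\beta}$. Moreover,
$$V^{-(n+\nu)}=(n+\nu)\int_1^\infty r^{-n-\nu-1}1_{\{V\le r\}}\,dr.$$
So $V^{-(n+\nu)}$ is proportional to the density of $(Z^{\beta/\alpha_i}U_i)_{i\le n}$, where $U$ is uniform on $[-1,1]^n$ and $Z$ is independent with $\Pr[Z>r]=r^{-\beta}$ for $r\ge1$. Hence $e_i\in F_p$ exactly when $p<\alpha_i$. The subspace $F_p$ is invariant under coordinate sign changes, so it is spanned by these vectors. ∎

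## D Proof of Theorem 8

All estimates below need accuracy only $t^{-C}$, which (F4) provides. By the two assumptions, every subspace of dimension $k+1$ contains a unit vector $v$ with
$$T_v(t),\ T_{-v}(t)\ge q:=a(at^{-\alpha})^B.\tag{3}$$

**Step 1: The first cap.** Let $m\ge1$ be the least integer for which $4^m$ exceeds the threshold $Cq^{-1/\nu}$ of Lemma 7. Then $4^m\le t^C$.

Apply the assumption on light directions to the span of $e_1,\dots,e_{k+1}$ at level $\sqrt{k+1}\cdot4^{2m}$. It shows that some $u\in\{\pm e_1,\dots,\pm e_{k+1}\}$ has $T_u(4^{2m})\ge c\,16^{-\alpha m}$. The $m$ ratios $T_u(4R)/T_u(R)$, for $R=4^m,\dots,4^{2m-1}$, have product at least $c\,16^{-\alpha m}$. So one of them is at least a constant.

By checking these $2(k+1)m$ candidates, we find $u$ and $R\ge4^m$ with
$$T_u(R)\ge t^{-C},\qquad T_u(4R)\ge cT_u(R).$$
Let $H=\{u\cdot x>R\}$, $\mu=\mathbb E[X\mid H]$ and $M=\mathbb E[XX^\top\mid H]$. By isotropy, $\|\mu\|$ and $\|M\|$ are at most $t^C$.

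**Step 2: The subspace.** By Lemma 7, each $v$ satisfying (3) has $\Pr[|v\cdot X|>t/2\mid H]\ge c$. Hence $v^\top Mv\ge c_1t^2$ for a constant $c_1>0$.

Compute a positive semidefinite estimate $\widehat M$ with $\|\widehat M-M\|\le c_1/2$. Let $E$ be spanned by eigenvectors for its $k$ smallest eigenvalues. By the Courant–Fischer theorem, the remaining eigenvalues are at least $c_1t^2/2$. So every unit $w$ satisfies
$$\mathrm{dist}(w,E)^2\le C(1+w^\top Mw)/t^2.\tag{4}$$

**Step 3: The second cap.** Compute $\widehat\mu$ within a small constant distance of $\mu$, and set $z=-\widehat\mu/2$. We claim that every halfspace containing $z$ has mass at least $\beta_0:=t^{-C}$.

The point $z$ is the midpoint of $-\mu$ and $\mu-\widehat\mu$, so the halfspace contains one of these two points. If it contains $\mu-\widehat\mu$ or the origin, its mass is at least $1/8$ by (F2) and Lemma 2. Otherwise, up to its boundary, it has the form $\{v\cdot x\ge r\}$ with $0\le r\le-v\cdot\mu$. Then $\{-v\cdot x\ge r\}$ contains $\mu$, so (F2) for $\mathcal D_H$ gives $T_{-v}(r)\ge\Pr[H]/4$. Two-sidedness yields $T_v(r)\ge a(\Pr[H]/4)^B$, which proves the claim.

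Draw unlabeled examples $x_1,\dots,x_L$ and solve the linear program
$$\min_{y\in\mathbb R^n}\ \sum_{i=1}^L\max\{0,\,1+y\cdot(x_i-z)\}.$$
For a minimizer $y$, let $H'=\{x:1+y\cdot(x-z)>0\}$. This set contains $z$, so its mass is at least $\beta_0$.

Optimality gives $\sum_i\xi_i(x_i-z)=0$ for some $\xi_i\in[0,1]$, with $\xi_i=1_{H'}(x_i)$ unless $x_i$ lies on the boundary of $H'$. Almost surely, no hyperplane contains more than $n$ examples. With high probability, $\max_i\|x_i\|\le C\sqrt{nL}$. Therefore
$$\Big\|\frac1L\sum_i(x_i-z)1_{H'}(x_i)\Big\|\le\frac{n\,(C\sqrt{nL}+\|z\|)}{L}.$$
For $L=\mathrm{poly}(n,t)$, this and (F4) give $\|\mathbb E[(X-z)1_{H'}]\|\le\beta_0$. So $\mu'=\mathbb E[X\mid H']$ satisfies
$$\|\mu'-z\|\le1,\qquad\|\mu'+\mu/2\|\le2.$$
Since $\|\mu\|\ge R\ge4$, we have $\|z\|>1$. Thus $\mu'\ne0$, and $H'$ is a proper halfspace.

**Step 4: The alternative.** Suppose that (i) fails. By (F2), $w\cdot\mu<b$ and $w\cdot\mu'<b$. Hence $|w\cdot\mu|\le2b+4$.

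Let $\sigma^2$ be the variance of $w\cdot X$ under $\mathcal D_H$. The slab $\{w\cdot\mu\le w\cdot x<b\}$ has $\mathcal D_H$-mass at least $1/4-1/5$. By Lemma 2, this mass is at most $C(b-w\cdot\mu)/\sigma$. So $\sigma\le C(1+b)$, and
$$w^\top Mw=\sigma^2+(w\cdot\mu)^2\le C(1+b)^2.$$
Now (4) gives (ii). ∎

## E Proof of Lemma 9

For $k=1$ there are at most two vertices. Let $k\ge2$. By affine invariance, assume that the density $g$ is isotropic.

Put $G=\sup g$ and $K_j=\{g>2^{-j}G\}$ for $j\ge1$. Let $u_j$ be the uniform density on the convex set $K_j$, and let $p_j=2^{-j}G\,\mathrm{vol}(K_j)$. Then
$$p_ju_j\le g\le\sum_{i\ge1}p_iu_i,\qquad p_j\le C2^{-j\nu/(k+\nu)},$$
where the last bound follows from Lemma 2.

Since $g\ge p_ju_j$, a sample of $N-1$ points from $g$ can be generated so that it contains $N_j\sim\mathrm{Bin}(N-1,p_j)$ independent uniform points of $K_j$. We have $\mathbb E[1/(N_j+1)]\le1/(Np_j)$. By (F3) and Jensen's inequality, an independent point from $u_j$ falls outside the hull of the sample with probability at most $C(Np_j)^{-2/(k+1)}$.

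A point is a vertex only if it lies outside the hull of the other points. So the expected number of vertices is at most
$$CN\sum_jp_j(Np_j)^{-\frac2{k+1}}=CN^{\frac{k-1}{k+1}}\sum_jp_j^{\frac{k-1}{k+1}}\le C'N^{\frac{k-1}{k+1}}.\qquad∎$$

## F Proof of Theorem 10

Let $W$ be the cone of affine functions $\ell$ with $y\ell(x)\ge0$ for all labeled examples $(x,y)$ seen so far. Let $\Delta$ be the supremum of the errors of its nonzero members. This quantity never increases.

By (F4), $O(n)$ initial labels make $\Delta$ smaller than a suitable constant, with high probability. All nonzero members of $W$ are then balanced. Almost surely the examples affinely span $\mathbb R^n$, so $W$ is pointed and a nonzero member can be found by linear programming.

**One round.** Fix a constant $\Lambda\ge2$, and suppose that we know a number $r\ge\max\{\Delta,\eta\}$. We show that $O(n+\log(1/\delta))$ labels reduce $\Delta$ to at most $r/\Lambda$ with probability $1-\delta$.

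Let $L$ be a large constant and choose a nonzero $\ell\in W$. Using unlabeled examples, choose a band $A=\{|\ell|\le\tau\}$ of mass between $Lr$ and $2Lr$. If $Lr\ge1/2$, take $A=\mathbb R^n$ instead.

For the analysis, normalize all functions in $\|\cdot\|_{\mathcal D}$. Every normalized $\ell'\in W$, including $\ell^*$, has $\|\ell-\ell'\|_{\mathcal D}\le Cr$ by Lemma 3(b). If $A\ne\mathbb R^n$, then $\tau\ge cLr$ by Lemma 3(a). By Lemma 3(c), the disagreement of $\ell$ and $\ell'$ outside $A$ is at most $CL^{-\nu}r\le r/(4\Lambda)$. So $\ell'$ has error at most $r/(2\Lambda)$ outside $A$.

Label $O(n+\log(1/\delta))$ examples from $\mathcal D_A$. By (F4), with probability $1-\delta$ every surviving function has error at most $1/(4L\Lambda)$ under $\mathcal D_A$. This contributes at most $r/(2\Lambda)$ to its error under $\mathcal D$, as required.

**The schedule.** Let $J=\lceil\log_2(1/\eta)\rceil$. If $n\ge\log J$, run $J$ rounds with $r=1,\frac12,\frac14,\dots$, $\Lambda=2$ and $\delta=c/J$. This uses $O(nJ)$ labels.

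If $n<\log J$, we avoid the union bound by measuring $\Delta$ before each round. The cone $W$ has $O(nJ)$ constraints, so its extreme rays can be listed in time $2^{O(\log^2J)}\le\mathrm{poly}(1/\eta)$. Fix a nonzero $\ell\in W$, and let $\rho$ be its largest disagreement with an extreme ray. Then $\rho\le2\Delta$.

By Lemma 3(b), all extreme rays are within normalized distance $C\rho\le1$ of $\ell$. The functions within this normalized distance form a convex cone, which therefore contains $W$. Applying Lemma 3(b) again gives $\Delta\le C_1\rho$ for a constant $C_1\ge1$.

From unlabeled examples, compute $\widehat\rho\in[\rho+\eta,\rho+2\eta]$. Run a round with $r=C_1\widehat\rho$, $\Lambda=8C_1$ and $\delta=1/2$. While $\Delta\ge\eta$ we have $r\le4C_1\Delta$, so each round halves $\Delta$ with conditional probability at least $1/2$. With high probability, $O(J)$ rounds of $O(n)$ labels suffice. ∎

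## G Proof of Theorem 11

We intersect a bounded number of high-probability events, and we choose the constants so that their total failure probability is at most $1/4$. The algorithm stops if it exceeds its label or sample budget.

We assume that all tests are correct and all mass estimates are accurate. In Step 5 we use $\delta=c/J$, and elsewhere a small constant $\delta$. If both tests in Step 1 accept, Theorem 10 finishes the proof. Otherwise $p(\mathbb R^n)<1/5$. A constant target leads to the correct output in Step 4. So, by (F2), we may assume that the positive set is $\{w\cdot x\ge b\}$ up to a null set, with $\|w\|=1$ and $b>0$.

**If $p(\mathbb R^n)>\epsilon$, a set $Q$ is found.** Chebyshev's inequality gives $b\le\epsilon^{-1/2}$. Suppose that both caps are rejected. Write $w=w_E+w_\perp$ with $w_E\in E$ and $w_\perp\perp E$. By Theorem 8 and the choice of $t$,
$$\|w_\perp\|\le C(1+\epsilon^{-1/2})/t\le\gamma\sqrt\beta/8.$$
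This is impossible if $k=0$, so let $k\ge1$. By Chebyshev's inequality,
$$\Pr[|w_\perp\cdot X|>\gamma/4]\le\beta/4.\tag{5}$$
With high probability, the $N$ examples of Step 3 have the following properties.

1. At least one is positive, since $N\ge C/\epsilon$.
2. Each satisfies $|w\cdot x-b|\ge\gamma$, since $w\cdot X$ has bounded density.
3. Each satisfies $|w_\perp\cdot x|\le\gamma/4$, by (5).
4. Each lies in a cell of mass at least $\beta$.

For the last property, Markov's inequality shows that with high probability all projections have norm at most $C\sqrt N$. At most $C\epsilon^{-3k/2}$ cubes meet this ball. The probability that some example falls in one of their cells of mass below $\beta$ is at most $CN\epsilon^{-3k/2}\beta$, which is small.

By properties 2 and 3, positive examples have $w_E\cdot x\ge b+3\gamma/4$, and negative examples have $w_E\cdot x\le b-3\gamma/4$. The linear function $w_E\cdot x$ attains its maximum over the projected hull at a vertex. By property 1, this vertex is positive. So Step 3 finds a positive example.

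On the cell of any positive example we have $w_E\cdot x\ge b+\gamma/2$. By (5) and property 4, at least $3/4$ of the mass of that cell is positive. The cell therefore passes both the mass check and the test.

It follows that the algorithm stops at Step 4 only when $p(\mathbb R^n)\le\epsilon$, and its output is then correct.

**If a set $Q$ is found, the output is correct.** In this case $\Pr[Q]\ge\epsilon^C$ and $p(Q)\ge1/10$. Up to a null set, $Q=\{\phi\le0\}$, where $\phi$ is a maximum of at most $\max\{1,2k\}$ nonconstant affine functions. The variable $\phi(X)$ has no atoms. Sublevel sets of $\phi$ at empirical quantiles therefore give the chain in Step 5, with $J=O(\log(1/\epsilon))$.

The first set of the chain has been accepted and the last rejected. Binary search thus returns $j$ with $p(Q_j)\ge1/10$ and $p(Q_{j+1})<1/5$. Since $Q_j$ holds at least a quarter of the mass of $S=Q_{j+1}$,
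$$1/40\le p(S)<1/5.$$
By (F1), Theorem 10 applies to $\mathcal D_S$. By Lemma 4, its output has error at most $C\eta^{2/3}/\Pr[S]$ under $\mathcal D$. This is at most $\epsilon$ by the choice of $\eta$.

**Resources.** Steps 1 and 2 use $O(1)$ labels. By Lemma 9 and Markov's inequality, Step 3 uses $O(\epsilon^{-(k-1)/(k+1)})$ labels with high probability. Step 5 uses $O(\log^2(J+1))=O(\log(1/\epsilon))$ labels, and Step 6 uses $O(n\log(1/\epsilon))$.

Every set from which we sample has mass at least $\epsilon^C$, so rejection sampling needs polynomially many examples. Vertices are identified by linear programming. The running time is therefore $\mathrm{poly}(n/\epsilon)$. ∎

## H Proofs of Lower Bounds

*Proof of Theorem 12.* (a) Halfspaces through the origin are balanced by (F2). By Lemma 3(b), a packing of the sphere gives $(c/\epsilon)^{n-1}$ of them with pairwise disagreement greater than $2\epsilon$. Choose the target uniformly among them.

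For a fixed pool and fixed random bits, a learner that uses $q$ labels has at most $2^q$ possible outputs. Each output is correct for at most one target. Hence $2^q\ge\frac34(c/\epsilon)^{n-1}$.

(b) Let $X=(U,Y)$, where $U$ is uniform on the ball of radius $\sqrt{k+2}$ in $\mathbb R^k$. Let $Y\in\mathbb R^{n-k}$ be independent of $U$, with density proportional to
$$\left(1+\frac{\|y\|^2}{\alpha-2}\right)^{-(n-k+\alpha)/2}.$$
Then $X$ is symmetric and isotropic. On its convex support, $V$ is proportional to $(1+\|y\|^2/(\alpha-2))^{r/2}$ with $r=(n-k+\alpha)/(n+\nu)\ge1$, so $V$ is convex. Each coordinate of $Y$ is a scaled $t$-variable with $\alpha$ degrees of freedom. So $X$ is $\alpha$-fat with a constant $a_0(\alpha)$.

A cap of the $k$-dimensional ball with small angular radius $\varphi$ has mass $\Theta(\varphi^{k+1})$, and there are $\Omega(\varphi^{-(k-1)})$ disjoint such caps. This gives $M=\Omega(\epsilon^{-(k-1)/(k+1)})$ halfspaces of mass $3\epsilon$ that are disjoint on the support. Choose the target uniformly among them.

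Fix the pool and the random bits, and consider the run in which all $q$ answers are negative. Its queries meet at most $q$ of the halfspaces, and every other target produces this same run. Its output is correct for at most one target. Hence $(q+1)/M\ge3/4$. ∎

*Proof of Theorem 14.* Let $G$ be standard Gaussian in $\mathbb R^{n-1}$. Let $Z$ be independent of $G$, with $\Pr[Z>r]=r^{-\nu}$ for $r\ge1$. The vector $(Z,ZG)$ has density proportional to $V^{-(n+\nu)}$, where
$$V(r,y)=r\exp\left(\frac{\|y/r\|^2}{2(n+\nu)}\right),\qquad r\ge1.$$
This is the perspective of a convex function, so it is convex. Let $\mathcal D$ be the law of the isotropic vector
$$X=\left(\frac{Z-\mathbb EZ}{\sqrt{\mathrm{Var}\,Z}},\ \frac{ZG}{\sqrt{\mathbb EZ^2}}\right).$$
Every line through the origin contains a unit vector $v=(v_1,v')$ with $v_1\ge0$. With constant probability $v'\cdot G\ge\|v'\|$, and then $v\cdot X\ge cZ-C$. So $T_v(t)\ge ct^{-\nu}$ for $t\ge1$, and there are no light directions.

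The condition $w\cdot G\ge b$ is equivalent to $w\cdot(ZG)-bZ\ge0$, which defines a halfspace in $X$. Given a Gaussian pool, attach an independent copy of $Z$ to each example and run the learner for $\mathcal D$. Then draw one more copy of $Z$ and hold it fixed, so that $X$ becomes an affine function of $G$. The output is now a classifier of $G$, and it is a halfspace if the original output was.

If the original error is at most $\epsilon$, Markov's inequality bounds the new error by $10\epsilon$ with probability at least $9/10$. The overall success probability is at least $\frac34\cdot\frac9{10}>\frac23$. ∎
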